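# Derivatives That Are Not in the Method: Converse Theorems for the Locally Uniform Order of Newton-Type Iterations in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order of a Newton-type method is usually proved with derivatives that the method never evaluates. We show that some of them are necessary for each individual operator. We assume that $F'$ is invertible and Hölder continuous with some exponent, and that the one-step error estimate is locally uniform in the right-hand side of the equation. For methods with analytic weights that use one value of $F$ and any number of values of $F'$, order $p$ forces $F$ into the Hölder–Zygmund class of exponent $p$. We find the exact class for every $p$ up to the classical order. For example, Jarratt's method has order four if and only if $F'''$ exists and is Lipschitz continuous. We then treat the Xiao–Yin family with parameter $\alpha$ and $k$ values of $F$. For $\alpha\ne\frac23,1$, it has order $2k+1$ if and only if $F''$ exists and is Lipschitz continuous. When $k\ge2$ and the dimension exceeds one, the order is required to persist under small rank-one linear perturbations, and this requirement cannot be dropped. The main tool is a nonlinear Whitney inequality. The two excluded parameters are true exceptions, and we treat them under additional restrictions.

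**Keywords:** order of convergence; converse theorem; Banach space; Zygmund class; Whitney inequality

**MSC:** 65J15; 65H10; 41A27

## 1. Introduction

Nonlinear differential and integral equations, and their discretizations, can be written as

$$F(x)=b,\tag{1}$$

where $F:\Phi\subseteq\mathbb M_1\to\mathbb M_2$, the set $\Phi$ is open, and $\mathbb M_1,\mathbb M_2$ are real Banach spaces. Newton's method solves (1) with order two if $F'$ is invertible and Lipschitz continuous. Many methods reach a higher order using only $F$ and $F'$ [1–7]. One example is the family of Xiao and Yin [2]:

$$\begin{aligned}
y_\sigma&=x_\sigma-\alpha F'(x_\sigma)^{-1}(F(x_\sigma)-b),\\
z_\sigma^{(1)}&=x_\sigma-A_\sigma^{-1}(F(x_\sigma)-b),\\
z_\sigma^{(j+1)}&=z_\sigma^{(j)}-B_\sigma(F(z_\sigma^{(j)})-b),\quad 1\le j<k,\\
x_{\sigma+1}&=z_\sigma^{(k)},
\end{aligned}\tag{2}$$

where $\alpha\ne0$, $A_\sigma=\frac1{2\alpha}F'(y_\sigma)+(1-\frac1{2\alpha})F'(x_\sigma)$ and $B_\sigma=2A_\sigma^{-1}-F'(x_\sigma)^{-1}$. Here $k$ counts the values of $F$, and the order for smooth operators is $2k+1$.

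Behl, Argyros and Alharbi [1] objected that the analysis of (2) relies on $F''$, $F'''$ and $F^{(4)}$, none of which occurs in the method. They studied its convergence under continuity conditions on $F'$ alone.

### 1.1. Motivation

- $(L_1)$ The analysis in [1] does not recover the order. Other works prove high orders under reduced smoothness [8,9], but give only sufficient conditions. They do not say how far the conditions can be weakened.
- $(L_2)$ Counterexamples and order barriers [10,11] produce one bad function in a given class. They leave open whether a different hypothesis could give the full order without the higher derivatives.
- $(L_3)$ All members of (2) with the same $k$ have the same classical order. This does not reveal whether some values of $\alpha$ need less smoothness.
- $(L_4)$ The same questions arise for semilocal estimates, and for estimates whose constants depend on the solution.

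### 1.2. Novelty

We assume throughout that $F'$ is invertible and Hölder continuous. Order is understood in the locally uniform sense of Definition 1.

- $(L_1)'$ For the one-level methods of Section 2.2, which include those of [3–7], order $p$ implies smoothness of exponent $p$. Up to the classical order, we give necessary and sufficient conditions (Theorem 1).
- $(L_2)'$ For (2) with $k\ge2$ and $\alpha\ne\frac23,1$, we characterize the operators on which any given order in $(1,2k+1]$ is attained. In dimension above one, the order must be stable under rank-one perturbations (Theorem 2).
- $(L_3)'$ For $\alpha=\frac23$ and $k=1$, the exact condition for order three is Zygmund's condition on $F''$. For $\alpha=1$ and scalar $F\in C^2$, the exact condition for order $2k+1$ is that $(F'')^{2k-1}$ be Lipschitz continuous (Corollary 1 and Proposition 1).
- $(L_4)'$ Theorems 1 and 2 also apply to residual estimates. Without uniformity, they remain true outside a meager set of equations (Proposition 2 and Theorem 3).

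The sufficiency statements are of a familiar kind, and the necessity statements are the main contribution. We know of no earlier converse theorem of this type for higher-order iterations. Berger and Hill [12] studied a different inverse question, namely which maps are Newton maps.

Our model is the inverse theory of approximation of Bernstein and Zygmund [13,14]. The dyadic argument in Theorem 1 comes from that theory, and the comparison of two scales is in the spirit of Shapiro [15]. Lemma 4 strengthens an inequality of Whitney [16]. It is related to the stability of alternative functional equations [17], and its proof uses rescaling as in [18].

Section 2 gives the local analysis, and Section 3 gives its semilocal and pointwise forms. Examples and conclusions follow in Sections 4 and 5.

## 2. Local Analysis

### 2.1. Conditions and Smoothness Classes

Fix $\xi^*\in\Phi$ and suppose the following:

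**(H)** $F$ is Fréchet differentiable near $\xi^*$, $F'$ is Hölder continuous there with some positive exponent, and $F'(\xi^*)$ has a bounded inverse.

Given a method, let $\Psi_F(x,\xi)$ be the result of one iteration from $x$ for equation (1) with $b=F(\xi)$.

**Definition 1.** The method has *uniform order* $p$ on $F$ at $\xi^*$ if, for some $C$ and all $x,\xi$ in some ball about $\xi^*$,

$$\|\Psi_F(x,\xi)-\xi\|\le C\|x-\xi\|^p.\tag{3}$$

It has *stable order* $p$ if (3) holds for $F+L$, with the same constant and ball, for all bounded linear $L$ of rank at most one and sufficiently small norm.

The usual proofs by Taylor's formula give both properties, since their constants depend only on bounds for the derivatives and for $F'(\xi)^{-1}$.

We write $e=x-\xi$ and $t=\|e\|$. Unless stated otherwise, $O$-estimates are uniform for small $t$ and for $\xi$ in a ball about $\xi^*$. This ball may be reduced finitely many times. Also, $\Delta_hG(x)=G(x+h)-G(x)$.

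**Definition 2.** Let $p=m+\beta$, with an integer $m\ge1$ and $0<\beta\le1$. We write $F\in\mathrm{Lip}^p$ if $F$ is $C^m$ near $\xi^*$ and $\Delta_hF^{(m)}=O(\|h\|^\beta)$ there. For $\beta<1$, set $\mathrm{Zyg}^p=\mathrm{Lip}^p$. For $\beta=1$, we write $F\in\mathrm{Zyg}^p$ if $F$ is $C^m$ near $\xi^*$ and $\Delta_h^2F^{(m)}=O(\|h\|)$ there.

Thus $F\in\mathrm{Lip}^3$ means that $F''$ is Lipschitz continuous near $\xi^*$.

**Lemma 1.** *Let $F$ be continuous, let $p>1$, and let $n\ge p$ be an integer. The estimate $\Delta_h^nF=O(\|h\|^p)$ near $\xi^*$ is equivalent to $F\in\mathrm{Zyg}^p$ if $n>p$, and to $F\in\mathrm{Lip}^p$ if $n=p$. Moreover, $\mathrm{Lip}^p\subseteq\mathrm{Zyg}^p\subseteq\mathrm{Lip}^s$ for $1<s<p$.*

**Proof.** For real functions on Euclidean balls, this is the classical characterization by differences, which comes with norm estimates on smaller balls [13,19]. Apply it to $\varphi\circ F$, where $\varphi\in\mathbb M_2^*$ and $\|\varphi\|\le1$, on affine subspaces through $\xi^*$ of dimension at most $m+3$. Their norms are uniformly equivalent to Euclidean norms.

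We obtain uniform bounds for the derivatives up to order $m$, and a uniform Hölder bound for the last one. Hence the mixed difference quotients of $F$ up to order $m$ are uniformly Cauchy in $\mathbb M_2$. Their limits are the Fréchet derivatives, and they inherit the scalar estimates. The reverse implications follow by integration. See also [20]. $\square$

We also use Whitney's inequality [13,16]: a continuous real function $g$ on a compact interval lies within $C_n\sup|\Delta_h^ng|$ of a polynomial of degree less than $n$.

### 2.2. One-Level Methods

Let $0\in J\subseteq\{0,\dots,m\}$. Starting from $y_0=x$, put

$$R_i=F'(x)^{-1}F'(y_i)-I,\qquad U_i=F'(x)^{-1}(F(y_i)-b),$$

$$y_j=x-\sum_{i\in J,\ i<j}W_{ji}(R_1,\dots,R_{j-1})\,U_i,\qquad 1\le j\le m+1.\tag{4}$$

The next iterate is $y_{m+1}$. The weights $W_{ji}$ are real power series in noncommuting variables, absolutely convergent near zero. If $F$ is affine, then $y_j-\xi=c_je$, where

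$$c_0=1,\qquad c_j=1-\sum_iW_{ji}(0)c_i.\tag{5}$$

We call (4) a *one-level method* if $c_{m+1}=0$ and $c_i\ne0$ for every $i\in J$. In words, the method is exact on affine equations, and $F$ itself is never evaluated at an inner point that is already superlinearly close to the solution. The second condition is automatic if $F(x)$ is the only value of $F$ used.

The method has *classical order* $N$, an integer, if its error is $O(t^N)$ for every $C^\infty$ operator between Banach spaces, at every solution where the derivative is invertible.

**Lemma 2.** *For a one-level method, there are real numbers $a_i,a_i'$ with $\sum_{i\in J}a_i=-1$ such that*

$$QG(\xi,e)=\sum_{i\in J}a_i\big(G(\xi+c_ie)-G(\xi)\big)+\sum_{i=0}^ma_i'\,G'(\xi+c_ie)e$$

*vanishes for affine $G$ and has the following property. Suppose that (H) holds and $F\in\mathrm{Lip}^s$. Let $\beta=\min\{1,s-1\}$, and let $T$ be the Taylor polynomial of $F$ at $\xi$ of degree $\lceil s\rceil-1$. Then*

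$$F'(\xi)\big(\Psi_F(x,\xi)-\Psi_T(x,\xi)\big)=Q(F-T)(\xi,e)+O(t^{s+\beta^2}).\tag{6}$$

**Proof.** The method commutes with translations and is unchanged when the equation is multiplied by an isomorphism. So we may take $\xi=0$, $F(0)=0$ and $F'(0)=I$. For $r=F-T$ and $z,\tilde z=O(t)$,

$$r(z)=O(t^s),\quad r'(z)=O(t^{s-1}),\quad r'(z)-r'(\tilde z)=O(t^{s-1-\beta}\|z-\tilde z\|^\beta).$$

For both $F$ and $T$, induction in (4) gives $R_i=O(t^\beta)$ and $y_i,U_i=c_ie+O(t^{1+\beta})$. In particular,

$$r'(y_i^F)=r'(c_ie)+O(t^{s-1+\beta^2}).$$

Let $\delta_i=y_i^F-y_i^T$. If $\delta_i=O(t^s)$, it follows that

$$\begin{aligned}
R_i^F-R_i^T&=r'(c_ie)-r'(e)+O(t^{s-1+\beta^2}),\\
U_i^F-U_i^T&=r(c_ie)+\delta_i-c_ir'(e)e+O(t^{s+\beta}).
\end{aligned}$$

Let $w_{jil}$ be the coefficient of $R_l$ in $W_{ji}$. By induction, $\delta_j=\Lambda_jr+O(t^{s+\beta^2})=O(t^s)$, where $\Lambda_0=0$ and

$$\Lambda_jr=-\sum_i\Big[W_{ji}(0)\big(r(c_ie)+\Lambda_ir-c_ir'(e)e\big)+c_i\sum_lw_{jil}\big(r'(c_le)-r'(e)\big)e\Big].$$

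Define $a_i$ and $a_i'$ as the coefficients of $r(c_ie)$ and $r'(c_ie)e$ in $\Lambda_{m+1}r$. This gives (6).

Formal substitution of $r(z)=z$ in the recursion gives $\Lambda_jr=0$, so $Q$ vanishes on affine maps. Substitution of $r=1$ gives $\Lambda_j1=c_j-1$, by (5). Hence $\sum a_i=-1$. $\square$

Define $\mu_n$ by $Q(z^n)(0,e)=\mu_ne^n$. By (6), for $n\ge2$, one iteration for $z+z^n=0$ has error $\mu_ne^n+O(t^{n+1})$. Classical order $N$ therefore implies $\mu_1=\dots=\mu_{N-1}=0$. The number $\mu_N$ is the coefficient of $F'(\xi)^{-1}F^{(N)}(\xi)e^N/N!$ in the usual error equation.

**Theorem 1.** *Suppose that (H) holds, and consider a one-level method.*

*(i) If it has uniform order $p>1$ on $F$, then $F\in\mathrm{Zyg}^p$.*

*(ii) Let it have classical order $N$, and let $1<p\le N$. If $p<N$ or $\mu_N=0$, it has uniform order $p$ if and only if $F\in\mathrm{Zyg}^p$. If $\mu_N\ne0$, it has uniform order $N$ if and only if $F\in\mathrm{Lip}^N$.*

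**Proof.** (i) By (H), $F\in\mathrm{Lip}^s$ for some $s>1$, and we may assume $s<p$. Put $s'=\min\{p,s+\beta^2\}$, with $\beta$ as in Lemma 2, and fix an integer $n>s'$.

The map $e\mapsto\Psi_T(\xi+e,\xi)-\xi$ is smooth and vanishes at zero. Each of its derivatives is bounded near zero, uniformly in $\xi$. Thus (3) and (6) give

$$QF(\xi,e)=P_\xi(e)+O(t^{s'}),\tag{7}$$

where $P_\xi$ is a polynomial of degree at most $n$ with no constant term.

We remove this polynomial by averaging. Choose $\psi\in C_c^\infty(1,2)$ with $\int\psi=1$ and $\int\theta^i\psi(\theta)\,d\theta=0$ for $1\le i\le n$. Let $f(\tau)=\varphi(F(\bar x+\tau v))$, where $\bar x$ is near $\xi^*$ and $\|v\|=\|\varphi\|=1$. In (7), put $\xi=\bar x+\tau v$ and $e=\theta tv$, apply $\varphi$, and integrate against $\psi(\theta)$.

The polynomial disappears, as do the derivative terms with $c_i=0$. Integrate the other derivative terms by parts. Since $\sum a_i=-1$ and $c_i\neq0$ for $i\in J$, the result is

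$$f-S_tf=O(t^{s'}),\qquad S_tf(\tau)=\int K(z)f(\tau+tz)\,dz,$$

with a fixed kernel $K\in C_c^\infty(\mathbb R)$. The operators $S_t$ commute, so

$$S_tf-S_{2t}f=S_t(f-S_{2t}f)-S_{2t}(f-S_tf).$$

The $n$th derivative of the right-hand side is $O(t^{s'-n})$. Summing over the scales $t,2t,4t,\dots$ up to a fixed small scale gives $(S_tf)^{(n)}=O(t^{s'-n})$. Consequently,

$$\Delta_t^nf=\Delta_t^n(f-S_tf)+\Delta_t^nS_tf=O(t^{s'}),$$

uniformly in $\bar x$, $v$ and $\varphi$. By Lemma 1, $F\in\mathrm{Zyg}^{s'}$.

If $s'<p$, repeat the argument with $s+\beta^2/2$ in place of $s$. Since $\beta$ does not decrease, we reach $s'=p$ after finitely many steps.

(ii) By (i), we may assume $F\in\mathrm{Zyg}^p$. The Taylor terms of $\Psi_T-\xi$ of degree less than $N$ vanish, so $\Psi_T-\xi=O(t^N)$ uniformly. If $p$ is not an integer, (6) with $s=p$ gives (3).

Let $p$ be an integer. Choose $s\in(p-1,p)$ with $s+\beta^2\ge p$. Then $QT=0$, and (6) shows that (3) is equivalent to

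$$QF(\xi,e)=O(t^p).\tag{8}$$

Suppose that $\mu_p=0$. For $f$ as above, $\Delta_h^pf'=O(|h|^{p-1})$. By Whitney's inequality, on intervals of length $O(t)$ the function $f'$ lies within $O(t^{p-1})$ of a polynomial of degree less than $p$. Since $Q$ annihilates polynomials of degree at most $p$, (8) follows.

Suppose that $\mu_p\ne0$, so that $p=N$. If $F\in\mathrm{Lip}^p$, Taylor's formula gives (8). Conversely, $t^{-p}Qf(\cdot,t)\to\mu_pf^{(p)}/p!$ in distributions as $t\to0$. This holds for smooth $f$, and hence in general because $Q$ commutes with mollification. So (8) bounds $f^{(p)}$ in $L^\infty$, uniformly in $\bar x$, $v$ and $\varphi$. Lemma 1 gives $F\in\mathrm{Lip}^p$. $\square$

**Corollary 1.** *Suppose that (H) holds.*

*(i) For $k=1$ and $\alpha\ne\frac23$, method (2) has uniform order three if and only if $F\in\mathrm{Lip}^3$. For $k=1$ and $\alpha=\frac23$, the exact condition is $F\in\mathrm{Zyg}^3$.*

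*(ii) Jarratt's method [6,21] has uniform order four if and only if $F\in\mathrm{Lip}^4$.*

**Proof.** These methods use one value of $F$ and have classical orders three and four. For (2) with $k=1$,

$$\mu_n=n\Big(\frac{(1-\alpha)^{n-1}}{2\alpha}+1-\frac1{2\alpha}\Big)-1,$$

so $\mu_3=\frac32\alpha-1$. Jarratt's method uses the point $y$ with $\alpha=\frac23$ and the weight $\frac12(2I+3R)^{-1}(4I+3R)=I-\frac34R+\cdots$. It therefore has the same $Q$ as that member of (2), and $\mu_4=\frac19$. $\square$

### 2.3. The Family with Several Values of F

For $k\ge2$, method (2) is not a one-level method, and its error is a product of defects. Set

$$\begin{aligned}
D_1&=\tfrac1{2\alpha}F'(\xi+(1-\alpha)e)+\big(1-\tfrac1{2\alpha}\big)F'(\xi+e)-\int_0^1F'(\xi+\theta e)\,d\theta,\\
D_2&=\tfrac1{\alpha}F'(\xi+(1-\alpha)e)+\big(1-\tfrac1{\alpha}\big)F'(\xi+e)-F'(\xi).
\end{aligned}$$

Both defects vanish if $F'$ is affine. Neither changes when a linear operator is added to $F$.

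**Lemma 3.** *Suppose that (H) holds and $F\in\mathrm{Lip}^{1+\beta}$, where $0<\beta\le1$. Put $\varepsilon=t^{\beta+\beta^2}$ and $\Gamma=(F'(\xi)+L)^{-1}$. Uniformly for small linear $L$, method (2) satisfies*

$$\Psi_{F+L}(x,\xi)-\xi=M_k\cdots M_1e,\tag{9}$$

*where $M_1=\Gamma D_1+O(\varepsilon)$ and $M_j=\Gamma D_2+O(\varepsilon)$ for $j\ge2$.*

**Proof.** Apply the method to $G=\Gamma(F+L)$, and write $[\xi,z]=\int_0^1G'(\xi+\theta(z-\xi))\,d\theta$. Then (9) holds with

$$M_1=A^{-1}(A-[\xi,x]),\qquad M_{j+1}=I-B[\xi,z^{(j)}].$$

We have $y=\xi+(1-\alpha)e+O(t^{1+\beta})$, so $G'(y)=G'(\xi+(1-\alpha)e)+O(\varepsilon)$. Also, $A$ and $G'(x)$ equal $I+O(t^\beta)$, and $t^{2\beta}\le\varepsilon$. This gives the formula for $M_1$, and

$$B=I-(2A-G'(x)-I)+O(t^{2\beta})=I-\Gamma D_2+O(\varepsilon).$$

Inductively, $z^{(j)}-\xi=O(t^{1+\beta})$. Hence $[\xi,z^{(j)}]=I+O(\varepsilon)$, which gives the formula for $M_{j+1}$. $\square$

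A small product tells us only that one of the two defects is small, and which one may change from point to point. The next lemma shows that this information suffices.

For a real function $g$ and real $x\ne\xi$, put $h=x-\xi$, $y=(1-\alpha)x+\alpha\xi$ and

$$D_1g=\tfrac1{2\alpha}g(y)+\big(1-\tfrac1{2\alpha}\big)g(x)-\frac1h\int_\xi^xg,\qquad D_2g=\tfrac1\alpha g(y)+\big(1-\tfrac1\alpha\big)g(x)-g(\xi).$$

Either $(x,\xi)$ or $(y,h)$ may serve as coordinates, with $x=y+\alpha h$ and $\xi=y+(\alpha-1)h$.

Let $n=2$ if $\alpha\ne\frac23$, and $n=3$ if $\alpha=\frac23$. Let $\mathcal P$ be the space of polynomials of degree less than $n$. Note that $D_1$ vanishes on $\mathcal P$. Write $E(g,I)$ for the uniform distance from $g$ to $\mathcal P$ on an interval $I$.

**Lemma 4 (nonlinear Whitney inequality).** *Let $\alpha\ne0,1$ and $g\in C[-2,2]$. If*

$$\min\{|D_1g|,|D_2g|\}\le\eta\quad\text{whenever }x,y,\xi\in[-2,2],$$

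*then $E(g,[-1,1])\le C\eta$, where $C$ depends only on $\alpha$.*

**Proof.** *Step 1: rescaling.* Let $RI$ denote the concentric dilate of $I$ by the factor $R$. For an integer $j\ge2$, set

$$S_j=\sup\{E(g,I):jI\subseteq[-2,2]\}.$$

If two such intervals have equal length and overlap in half of it, their best polynomials differ by at most $2S_j$ on the overlap. They therefore differ by $O(S_j)$ on any fixed dilate. Chaining such intervals gives

$$E(g,[-1,1])\le C_jS_j,\qquad E(g,RI)\le C_R'S_j$$

whenever $jI\subseteq[-2,2]$ and $R\le j/2$. For the second bound, use intervals of length $|I|/2$ centered in $RI$. The constant $C_R'$ does not depend on $j$.

Suppose that the lemma is false. Then, for each $j$, some $g$ satisfies $S_j>j\eta$. Choose an admissible $I$ with $E(g,I)\ge S_j/2$. Map $I$ onto $[-1,1]$, divide by $S_j$, and subtract the best polynomial on $[-1,1]$.

This produces continuous functions $u_j$ on $[-j,j]$ that are uniformly bounded on each compact set. They satisfy $E(u_j,[-1,1])\ge\frac12$ and

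$$\min\{|D_1u_j|,\ |D_2u_j+q_jh^2|\}\le1/j.\tag{10}$$

The number $q_j$ comes from the subtracted polynomial. It is zero unless $\alpha=\frac23$.

*Step 2: compactness.* Let $Y$ be an interval of length $\delta\le|\alpha|/2$ in a fixed compact set. Let $\rho>0$ be the oscillation of $u_j$ on $Y$, and put $\delta_j=\delta+1/j$. We claim that, for large $j$,

$$\rho^2\le C\delta_j.\tag{11}$$

Fix $y_0\in Y$. For $y\in Y$ and $h\in[1,2]$, we have $\xi=x-(x-y)/\alpha$. Replacing $y$ by $y_0$ in this expression changes the mean of $u_j$ between $\xi$ and $x$ by $O(\delta)$. Hence

$$D_1u_j=\frac{u_j(y)}{2\alpha}+H_j(x)+O(\delta),$$

where $H_j$ does not depend on $y$. So $|D_1u_j|\le1/j$ is possible only if $x\in N(u_j(y))$, where

$$N(\lambda)=\Big\{x\in Y+\alpha[1,2]:\ \Big|\frac\lambda{2\alpha}+H_j(x)\Big|\le C\delta_j\Big\}.$$

Fubini's theorem gives $\int_{\mathbb R}|N(\lambda)|\,d\lambda=O(\delta_j)$.

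By continuity, $u_j(Y)$ is an interval of length $\rho$. Its top and bottom thirds therefore contain values $u_j(y)$ and $u_j(y')$ whose sets $N$ have measure $O(\delta_j/\rho)$. For all $h\in[1,2]$ outside a set of measure $O(\delta_j/\rho)$, the second alternative in (10) holds at both $(y,h)$ and $(y',h)$. For these $h$,

$$|D_2u_j(y,h)-D_2u_j(y',h)|\le2/j.$$

For the remaining $h$, this difference is bounded.

Integrate the difference over $h\in[1,2]$. Since $\alpha\ne0,1$, the integrals of $u_j(y+\alpha h)$ and $u_j(y+(\alpha-1)h)$ change by $O(\delta)$ when $y$ is replaced by $y'$. Thus

$$\frac{\rho}{3|\alpha|}\le C\delta_j\Big(1+\frac1\rho\Big).$$

Since $\rho$ is bounded, this proves (11).

By (11) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous function $u\notin\mathcal P$ on $\mathbb R$. We may assume that $q_j$ converges or that $|q_j|\to\infty$. In the second case, (10) gives $D_1u\equiv0$. In the first case, absorb the limit of $q_jh^2$ by adding an element of $\mathcal P$ to $u$. In both cases,

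$$D_1u\cdot D_2u\equiv0,\qquad u\notin\mathcal P.\tag{12}$$

*Step 3: (12) is impossible.* In the sense of distributions,

$$\partial_x\partial_\xi^2(2hD_1u)=(3\alpha-2)u''(y)+\alpha(1-\alpha)h\,u'''(y),$$

$$\partial_x\partial_\xi D_2u=(1-\alpha)u''(y).$$

If one defect is nonzero at $(y_0,h)$, the other vanishes nearby. Since $y$ and $h$ are independent coordinates, these identities show that $u$ agrees with an element of $\mathcal P$ near $y_0$.

Let $Z$ be the closed set of points near which $u$ agrees with no element of $\mathcal P$. It is nonempty because $u\notin\mathcal P$. At each $y_0\in Z$, both defects vanish for all $h\neq0$.

Suppose that $\alpha=\frac12$. Then $D_2u=0$ says that $u-u(y_0)$ is odd about each $y_0\in Z$. If $Z=\mathbb R$, then $u$ solves Jensen's equation and is affine, a contradiction. Otherwise, some component of $\mathbb R\setminus Z$ has an endpoint in $Z$. The function $u$ is affine on this component, and odd reflection makes it affine across the endpoint. This is again a contradiction.

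Suppose that $\alpha\ne\frac12$. Normalize so that $0\in Z$ and $u(0)=0$. Put $U(x)=\int_0^xu$ and $\lambda=1-1/\alpha$. At $y=0$, the equation $D_2u=0$ gives $u(\lambda x)=\lambda u(x)$, so $U(\lambda x)=\lambda^2U(x)$. The equation $D_1u=0$ then becomes

$$\Big(1-\frac1{2\alpha}\Big)\Big(u(x)-\frac{2U(x)}x\Big)=0.$$

Hence $u(x)=ax+c\max\{x,0\}$, and $c\ne0$ because $0\in Z$.

Now take $0<x<1$ and $\xi=x-1$. The points of the graph of $u$ over $\xi,y,x$ are not collinear, so $D_2u\ne0$. As a function of $x$, the defect $D_1u$ is piecewise quadratic with leading coefficient $-c/2$. It is therefore nonzero somewhere, which contradicts (12). $\square$

**Theorem 2.** *Suppose that (H) holds, $k\ge2$ and $\alpha\ne0,1$. Then method (2) has the following properties.*

*(i) For $1<s<3$, it has stable order $1+k(s-1)$ if and only if $F\in\mathrm{Zyg}^s$.*

*(ii) For $\alpha\ne\frac23$, it has stable order $2k+1$ if and only if $F\in\mathrm{Lip}^3$.*

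*(iii) For $\alpha=\frac23$, the condition $F\in\mathrm{Lip}^3$ is sufficient for stable order $2k+1$, and $F\in\mathrm{Zyg}^3$ is necessary.*

*If $\mathbb M_1=\mathbb M_2=\mathbb R$, "stable" may be replaced by "uniform".*

**Proof.** *Sufficiency.* Let $F\in\mathrm{Zyg}^s$ with $s<3$, or let $F\in\mathrm{Lip}^3$ and $s=3$. Then $\Delta_h^2F'=O(\|h\|^{s-1})$. Whitney's inequality, applied to the functions $\theta\mapsto\varphi(F'(\xi+\theta e)v)$, gives $D_1,D_2=O(t^{s-1})$.

In Lemma 3, take $\beta=s-1$ if $s<2$, $\beta=\frac34$ if $s=2$, and $\beta=1$ if $s>2$. Then $\varepsilon\le t^{s-1}$, and (9) gives the stated order, uniformly for all small $L$.

*Necessity.* Assume stable order $1+k(s-1)$, where $1<s\le3$. By (H), $F\in\mathrm{Lip}^{1+\beta}$ for some $\beta\in(0,1]$. Put

$$d_1=\|D_1e\|/t,\qquad d_2=\|D_2\|,\qquad \nu=\min\{s-1,\beta+\beta^2\}.$$

We first prove that

$$\min\{d_1,d_2\}=O(t^\nu).\tag{13}$$

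In the scalar case, this follows from (9) with $L=0$, because some factor $M_j$ is $O(t^{s-1})$. Only uniform order is used there.

In general, we may assume $d_1,d_2>0$. Choose a unit vector $v$ with $\|D_2v\|\ge d_2/2$. There is a functional $\varphi$ with $\|\varphi\|\le1$ such that

$$|\varphi(D_2v)|\ge\tfrac13\|D_2v\|,\qquad|\varphi(D_1e)|\ge\tfrac13\|D_1e\|.$$

Indeed, take norming functionals for the two vectors. If neither works, their average does.

Put $\Gamma_\lambda=F'(\xi)^{-1}+\lambda\varphi(\cdot)v$. For $|\lambda|$ at most a fixed small $\lambda_0$, we have $\Gamma_\lambda=(F'(\xi)+L)^{-1}$ with $L$ small and of rank at most one. The polynomial

$$\pi(\lambda)=(\Gamma_\lambda D_2)^{k-1}\Gamma_\lambda D_1e$$

has degree $k$ and leading coefficient $\varphi(D_2v)^{k-1}\varphi(D_1e)v$. Hence $\|\pi(\lambda)\|\ge c\,t\,d_1d_2^{k-1}$ for some $|\lambda|\le\lambda_0$, where $c>0$ depends only on $k$ and $\lambda_0$.

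Suppose that $\min\{d_1,d_2\}\ge K\varepsilon$ with $K\ge1$. Expanding (9) gives

$$\|\Psi_{F+L}(x,\xi)-\xi-\pi(\lambda)\|\le CK^{-1}t\,d_1d_2^{k-1}.$$

For a fixed large $K$, the stable order yields $d_1d_2^{k-1}=O(t^{k(s-1)})$. So the minimum is either less than $K\varepsilon$ or $O(t^{s-1})$. This proves (13).

Now let $v$ and $\varphi$ be arbitrary of norm one, and put $g(\tau)=\varphi(F'(\bar x+\tau v)v)$, with $\bar x$ near $\xi^*$. The scalar defects of $g$ are bounded by the corresponding $d_1$ and $d_2$. Lemma 4, rescaled, gives $E(g,[-t,t])=O(t^\nu)$. Integrating, we obtain

$$\Delta_h^{n+1}F=O(\|h\|^{1+\nu}).$$

By Lemma 1, $F\in\mathrm{Zyg}^{1+\nu}$. If $\nu=n=2$, then $F\in\mathrm{Lip}^3$.

If $\nu=s-1$, the proof is complete. Otherwise, repeat the argument with $\min\{1,\beta+\beta^2/2\}$ in place of $\beta$. The process ends after finitely many steps, since $\beta=1$ gives $\nu=s-1$. $\square$

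**Remark 1.** Let $R=F'(x)^{-1}F'(y)-I$. Replace $A^{-1}$ and $B$ by

$$\big(I-\tfrac1{2\alpha}R+O(\|R\|^2)\big)F'(x)^{-1}\quad\text{and}\quad\big(I-\tfrac1\alpha R+O(\|R\|^2)\big)F'(x)^{-1}.$$

Each factor in (9) changes by $O(t^{2\beta})$. Theorem 2 therefore holds for all such variants of (2).

For scalar equations, more can be said about the two exceptional parameters.

**Proposition 1.** *Let $\mathbb M_1=\mathbb M_2=\mathbb R$ and $k\ge2$, and suppose that (H) holds.*

*(i) Let $\alpha=\frac23$, and let (2) have uniform order $2k+1$, so that $F\in\mathrm{Zyg}^3$. If $F''(\xi^*)\ne0$, then $F\in\mathrm{Lip}^3$.*

*(ii) Let $\alpha=1$ and $F\in C^2$. Then (2) has uniform order $2k+1$ if and only if $(F'')^{2k-1}$ is Lipschitz continuous near $\xi^*$.*

**Proof.** For $F\in C^2$, we have $y-\xi=(1-\alpha)e+\alpha F''(\xi)e^2/(2F'(\xi))+o(t^2)$. With $\kappa=(F'')^2/(4F')$, it follows that

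$$z^{(1)}-\xi=A^{-1}\big(D_1+\kappa(\xi)e^2+o(t^2)\big)e,\tag{14}$$

locally uniformly in $\xi$.

(i) Suppose that $F\notin\mathrm{Lip}^3$. By Lemma 1, there are $\xi_j\to\xi^*$ and $t_j\downarrow0$ with $t_j^{-2}|\Delta_{t_j}^2F'(\xi_j)|\to\infty$. The functions $g_j(\tau)=t_j^{-2}F'(\xi_j+t_j\tau)$ satisfy $\Delta_h^3g_j=O(h^2)$. By Whitney's inequality, $g_j=p_j+u_j$, where the $p_j$ are quadratic and the $u_j$ are locally uniformly bounded. The leading coefficients of the $p_j$ tend to infinity in modulus.

Take $\xi=\xi_j+t_j\tau$ and $e=t_jh$, with $\tau$ bounded and $0<h\le1$ fixed. By Lemma 3 with $\beta=1$, we have $t_j^{-2}|M_i|\to\infty$ for $i\ge2$. The order then forces $z^{(1)}-\xi=o(t_j^3)$. By (14),

$$D_1u_j\to-\kappa(\xi^*)h^2,$$

uniformly for bounded $\tau$.

Integrate in $\tau$ against a smooth, compactly supported function of integral one. Since $D_1$ annihilates quadratics, the left-hand side becomes $O(h^3)$, uniformly in $j$. Letting $h\to0$ gives $\kappa(\xi^*)=0$, a contradiction.

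(ii) Let $[\xi,z]$ be the mean of $F'$ between $\xi$ and $z$. For $\alpha=1$, direct calculation gives

$$M_{j+1}=B\left(F'(y)-[\xi,z^{(j)}]+\frac{(F'(x)-F'(y))^2}{3F'(x)-F'(y)}\right).\tag{15}$$

Let $M$ be the maximum of $|F''|$ on $[\xi-t,\xi+t]$, and let $w$ be the oscillation of $F''$ there. Then $D_1=O(wt)$, $y-\xi=O(Mt^2)$ and $z^{(1)}-\xi=O(wt^2+M^2t^3)$. Inductively, $z^{(j)}-\xi=O(Mt^2)$ and $M_{j+1}=O(M^2t^2)$. The final error is thus

$$O(wM^{2k-2}t^{2k}+t^{2k+1}).$$

For real $a$ and $c$,

$$|a^{2k-1}-c^{2k-1}|\ge\tfrac12|a-c|\max\{|a|,|c|\}^{2k-2}.$$

So $wM^{2k-2}=O(t)$ if $(F'')^{2k-1}$ is Lipschitz continuous. This proves sufficiency.

Conversely, work on the open set where $F''\ne0$. There $z^{(j)}-\xi=o(t^2)$, and (15) gives

$$M_{j+1}=\big(F''(\xi)/F'(\xi)\big)^2e^2(1+o(1))$$

locally uniformly. By (3) and (14), $|D_1|\,|F''(\xi)|^{2k-2}\le Ct^2$ on each compact subset once $t$ is small. The constant $C$ does not depend on the subset.

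Since $e^{-2}D_1\to F'''/12$ in distributions, $F'''$ is locally bounded on this open set, and $|F'''|\,|F''|^{2k-2}\le12C$ almost everywhere on it. The continuous function $(F'')^{2k-1}$ vanishes off the set. It is therefore Lipschitz continuous. $\square$

## 3. Semilocal and Pointwise Analysis

Semilocal estimates refer to the residual at the starting point instead of the solution. They are subject to the same restrictions.

**Proposition 2.** *Suppose that (H) holds. Method (2) or (4) has uniform order $p$ if and only if*

$$\|F(x_1)-b\|\le C\|F(x_0)-b\|^p$$

*for some $C$ and all $(x_0,b)$ near $(\xi^*,F(\xi^*))$. The same holds for stable order, with $F+L$ in place of $F$.*

**Proof.** By the inverse function theorem, $F$ is a bi-Lipschitz map between neighborhoods of $\xi^*$ and $F(\xi^*)$. Thus $b=F(\xi)$ for some $\xi$ near $\xi^*$, and residuals are comparable to errors. These facts hold uniformly for $F+L$ when $L$ is small. $\square$

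Next, we drop the uniformity. A method has *pointwise order* $p$ at $\xi$ if $\Psi_F(x,\xi)-\xi=O(\|x-\xi\|^p)$ as $x\to\xi$, with a constant that may depend on $\xi$.

**Theorem 3.** *Suppose that (H) holds. Consider a method and an order $p$ covered by Theorem 1 or Theorem 2, and let $\mathcal C$ be the smoothness class shown there to be necessary. Let $U$ be a sufficiently small ball about $\xi^*$. Let $V$ be the open set of points of $U$ near which $F$ belongs to $\mathcal C$.*

*(i) For one-level methods, and for (2) in the scalar case, the points of $U\setminus V$ at which the method has pointwise order $p$ form a meager subset of $U$.*

*(ii) For (2) in general, let $\mathcal L$ be a sufficiently small ball about zero in the space of bounded linear operators. The pairs $(\xi,L)\in(U\setminus V)\times\mathcal L$ for which the method has pointwise order $p$ on $F+L$ at $\xi$ form a meager subset of $U\times\mathcal L$.*

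*In particular, if the pointwise order holds at every point in (i), or for every pair in (ii), then $V$ is dense in $U$.*

**Proof.** For (ii) and large integers $j$, let $X_j$ consist of the pairs such that

$$\|\Psi_{F+L}(\xi+e,\xi)-\xi\|\le j\|e\|^p\quad\text{for all }\|e\|\le1/j.$$

These sets are closed in $U\times\mathcal L$, and their union is the set of pairs with pointwise order $p$. If $(\xi,L)$ is interior to $X_j$, the method has stable order $p$ on $F+L$ at $\xi$. Then $\xi\in V$ by Theorem 2. So the pairs in question lie in the union of the nowhere dense sets $X_j\setminus\operatorname{int}X_j$.

The proof of (i) is the same, with $L=0$. The last assertion follows from Baire's theorem. $\square$

## 4. Illustrations

The following examples are consequences of the results above and involve no numerical computation.

**Example 1.** The motivating function in [1] contains the term $x^3\log|x|$, but it is smooth near its solution $x=1$. To place the singularity at the solution, take

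$$F(x)=x+x^3\log|x|,\qquad\xi^*=0.$$

Then $F''(x)=6x\log|x|+5x$, so $F\in\mathrm{Zyg}^3\setminus\mathrm{Lip}^3$. For $k=1$, method (2) has uniform order three exactly when $\alpha=\frac23$. For $k\ge2$, it has uniform order $2k+1$ when $\alpha=1$. When $\alpha\ne\frac23,1$, it has every lower uniform order but not $2k+1$.

**Example 2.** Let $k\ge2$, $\xi^*=0$ and $F(x)=x+|x|^{2+1/(2k-1)}$. Then $(F'')^{2k-1}$ is a multiple of $|x|$, so $\alpha=1$ gives uniform order $2k+1$. For every $\alpha\ne1$, the largest uniform order is $k+1+k/(2k-1)$. Thus Theorem 2 does not extend to $\alpha=1$.

**Example 3.** Let $F(x_1,x_2)=(x_1,\ x_2+g(x_1))$, where $g'$ is merely Hölder continuous. The matrices $F'$, $A$ and $B$ are lower triangular with unit diagonal. For $L=0$, every factor $M_j$ in (9) is strictly lower triangular, so the method is exact when $k\ge2$. Hence stability cannot be omitted from Theorem 2 for systems.

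**Example 4.** On $C[0,1]$, with $\xi^*=0$, consider the Hammerstein operator

$$F(v)(\tau)=v(\tau)-8\tau\int_0^1\theta f(v(\theta))\,d\theta,$$

where $f(0)=f'(0)=0$ and $f'$ is Hölder continuous. The case $f(v)=v^3$ appears in [1]. For a constant function $c$, we have $F(c)(\tau)=c-4\tau f(c)$, so $F$ and $f$ belong to the same smoothness classes.

For $f(v)=v|v|$, the derivative $F'$ is Lipschitz continuous. Nevertheless, no one-level method has uniform order above two. For $k\ge2$ and $\alpha\ne1$, the largest stable order of (2) is $k+1$.

**Example 5.** Let

$$F(x)=x-\sum_{j\ge1}j^{-2}4^{-j}\cos(2^jx).$$

Then $F\in C^2$, $F'>0$ and $F'$ is Lipschitz continuous. The function $F''$ is not Hölder continuous on any interval, because its localized Fourier transform at frequency $2^j$ has size $j^{-2}$. By Theorem 3, if $k\ge2$ and $\alpha\ne1$, method (2) has pointwise order above $k+1$ only at a meager set of solutions.

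## 5. Conclusions

When $F'$ is invertible and Hölder continuous, the locally uniform order of a one-level method forces the same degree of smoothness on $F$. For the Xiao–Yin family with $\alpha\ne\frac23,1$, stable order $2k+1$ is equivalent to Lipschitz continuity of $F''$, whatever the value of $k$.

For these parameters, this answers the question raised by [1] as far as the order is concerned. The derivative $F^{(4)}$ and the continuity of $F'''$ can be dispensed with. Under (H), any hypothesis that yields the full stable order already implies that $F''$ exists and is Lipschitz continuous, even if it is phrased in terms of $F'$ alone.

Some cases remain open. We have not replaced the Hölder condition in (H) by mere continuity. For $k\ge2$, the value $\alpha=1$ is settled only for scalar $C^2$ functions. For $\alpha=\frac23$, the gap in Theorem 2(iii) is closed only at scalar points where $F''\ne0$. Our results concern one-step estimates and make no claim about the asymptotic R-order.

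## References

1. Behl, R.; Argyros, I.K.; Alharbi, S. A one-parameter family of methods with a higher order of convergence for equations in a Banach space. *Mathematics* **2024**, *12*, 1278.
2. Xiao, X.; Yin, H. A new class of methods with higher order of convergence for solving systems of nonlinear equations. *Appl. Math. Comput.* **2015**, *264*, 300–309.
3. Weerakoon, S.; Fernando, T.G.I. A variant of Newton's method with accelerated third-order convergence. *Appl. Math. Lett.* **2000**, *13*, 87–93.
4. Frontini, M.; Sormani, E. Third-order methods from quadrature formulae for solving systems of nonlinear equations. *Appl. Math. Comput.* **2004**, *149*, 771–782.
5. Homeier, H.H.H. A modified Newton method with cubic convergence: The multivariate case. *J. Comput. Appl. Math.* **2004**, *169*, 161–169.
6. Jarratt, P. Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **1966**, *20*, 434–437.
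7. Sharma, J.R.; Guha, R.K.; Sharma, R. An efficient fourth order weighted-Newton method for systems of nonlinear equations. *Numer. Algorithms* **2013**, *62*, 307–323.
8. Ezquerro, J.A.; Hernández, M.A. Avoiding the computation of the second Fréchet-derivative in the convex acceleration of Newton's method. *J. Comput. Appl. Math.* **1998**, *96*, 1–12.
9. George, S.; Sadananda, R.; Padikkal, J.; Argyros, I.K. On the order of convergence of the Noor–Waseem method. *Mathematics* **2022**, *10*, 4544.
10. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
11. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
12. Berger, A.; Hill, T.P. A characterisation of Newton maps. *ANZIAM J.* **2006**, *48*, 211–223.
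13. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
14. Zygmund, A. Smooth functions. *Duke Math. J.* **1945**, *12*, 47–76.
15. Shapiro, H.S. A Tauberian theorem related to approximation theory. *Acta Math.* **1968**, *120*, 279–292.
16. Whitney, H. On functions with bounded $n$th differences. *J. Math. Pures Appl.* **1957**, *36*, 67–95.
17. Batko, B.; Tabor, J. Stability of an alternative Cauchy equation on a restricted domain. *Aequationes Math.* **1999**, *57*, 221–232.
18. Simon, L. Schauder estimates by scaling. *Calc. Var. Partial Differ. Equ.* **1997**, *5*, 391–407.
19. Triebel, H. *Theory of Function Spaces*; Birkhäuser: Basel, Switzerland, 1983.
20. Johanis, M.; Zajíček, L. Smoothness via directional smoothness and Marchaud's theorem in Banach spaces. *J. Math. Anal. Appl.* **2015**, *423*, 594–607.
21. Argyros, I.K.; Chen, D.; Qian, Q. The Jarratt method in Banach space setting. *J. Comput. Appl. Math.* **1994**, *51*, 103–106.
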